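# How to multiply confidences in kernel learning: a correlation inequality for empirical processes

Claude

*Autonomous unpublished manuscript*

**Abstract**: The error analysis of interpretable kernel learning multiplies two confidences, one for the risk and one for the interpretation distance, although both come from the same sample. In this paper, we ask when such a product rule is valid. It can fail completely: two uniform deviation events of fixed positive probability can be asymptotically disjoint, even after both tolerances are multiplied by a factor smaller than 2. It becomes valid when the tolerances are doubled. This holds with no error term, for any number of bounded loss classes and without any entropy assumption, provided that one observation is small compared with the tolerances. For symmetric processes, including Rademacher sums in any normed space, every factor larger than 1 suffices. The Gaussian correlation inequality is thus extended to empirical processes with the optimal dilation.

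## 1. Introduction

A prediction model is often required to be good in several senses, and all the requirements are checked on one sample. Each requirement has its own uniform deviation bound and its own confidence. The union bound combines them, but it says nothing once the failure probabilities add up to one.

Zhao et al. [1] studied two requirements for kernel learning: small risk, and small interpretation distance to a model supplied by an expert. In Lemma 5, Lemma 5* and Theorem 5 of [1], the two confidences are multiplied. The events are not independent, and no reason for this step is given.

For a Gaussian process the step would be correct, because uniform deviation events are symmetric and convex. Šidák [2] and Khatri [3] proved the product rule for slabs, and Royen [4] proved it for all symmetric convex sets. Latała and Oleszkiewicz [5] found the sharp growth of the Gaussian measure of such sets under dilation.

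There are two established ways of going beyond the Gaussian case. The first uses special distributions. Eskenazis et al. [6] extended Royen's inequality to products of Gaussian mixtures, a family that contains no nonzero bounded variable. The second uses Gaussian approximation. Chernozhukov et al. [7, 8] approximated suprema of empirical processes and probabilities of rectangles, and Kuchibhotla et al. [9] obtained large deviation versions. This route restricts the size of the class. For a general class, the supremum is far from that of the Gaussian process with the same covariance.

Is the product rule true for an arbitrary hypothesis space? If not, by how much must the tolerances be enlarged? Does the answer depend on the number of requirements? What is the smallest possible joint confidence? To our knowledge, these questions have not been considered. Section 2 fixes the framework. Section 3 shows that the optimal enlargement is 2, for any number of requirements, and that the worst case is then given by independent normal variables. Section 4 returns to the sample error of [1]. Section 5 contains the proofs, and Section 6 tests the hypotheses on examples.

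The proof replaces each supremum by a shifted maximum over a net. De et al. [10] introduced such approximations for Gaussian processes. Nadimpalli [11] made them optimal by combining a Sudakov net with an interpolation controlled by log-concavity. Our Lemma 2 adapts that idea to nonlinear functions with nonconvex remainders.

## 2. Learning framework and uniform deviations

Suppose $z_i=(x_i,y_i)$, $i\le m$, are independent with law $\rho$, $\mathcal H$ is a hypothesis space and $P$ is an interpretation function. The risk and the interpretation distance are

$$\mathcal E(f)=\int (f(x)-y)^2\,d\rho,\qquad \mathcal E^P(f)=\int\big(f(x)-P(x)-\mu^P(f)\big)^2\,d\rho .$$

Here $\mu^P(f)$ is the mean of $f-P$ or of $|f-P|$. Both occur in [1], and our results hold for either. Let $\mathcal E_z$ and $\mathcal E_z^P$ be the sample averages of the same integrands, as in Eqs. (50) and (73) of [1]. Put

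$$D=\sup_{f\in\mathcal H}|\mathcal E(f)-\mathcal E_z(f)|,\qquad D^P=\sup_{f\in\mathcal H}|\mathcal E^P(f)-\mathcal E^P_z(f)|.$$

We assume that suprema can be taken over countable subclasses.

We work in the following general setting. The set $T$ is a disjoint union of countable sets $T_1,\dots,T_k$. The vectors $\xi_1,\dots,\xi_m\in\mathbb R^T$ are independent and centered, with $|\xi_{i,t}|\le1$. Put

$$S=\sum_{i=1}^m\xi_i,\qquad \|x\|_U=\sup_{t\in U}|x_t|.$$

The *symmetric case* is the one in which every $\xi_i$ has the same law as $-\xi_i$.

This covers any loss classes $\mathcal F_j$ with $|\ell-\mathbb E\ell|\le B_j$ and tolerances $\varepsilon_j$. Take

$$s=\min_j\frac{m\varepsilon_j}{B_j},\qquad \xi_{i,(j,\ell)}=\frac{s}{m\varepsilon_j}\big(\ell(z_i)-\mathbb E\ell\big).\tag{1}$$

Then $\|S\|_{T_j}\le s$ says that the uniform deviation over $\mathcal F_j$ is at most $\varepsilon_j$. For tolerances of order $m^{-1/2}$, the parameter $s$ is of order $\sqrt m$.

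Let $\mathsf N$ be a standard normal variable, and define

$$\Psi(a)=\mathbb P(|\mathsf N|\le a),\qquad h_\Lambda(p)=\Psi\big(\Lambda\Psi^{-1}(p)\big).$$

Since $h_\Lambda'(\Psi(a))=\Lambda e^{-(\Lambda^2-1)a^2/2}$, the function $h_\Lambda$ is concave and $h_\Lambda(p)\ge p$ for $\Lambda\ge1$. The letter $C$ denotes absolute constants.

## 3. Product rule for the confidences

### 3.1 Failure below the factor 2

**Theorem 1.** Let $1\le\Lambda<2$. There are $\rho$, $P$, a number $p_0>0$ and compact convex hypothesis spaces $\mathcal H_m$, with both losses bounded by 4, such that for $\varepsilon=m^{-1/2}$ and $m\to\infty$,

$$\mathbb P(D\le\varepsilon)\to p_0,\qquad \mathbb P(D^P\le\varepsilon)\to p_0,\qquad \mathbb P(D\le\Lambda\varepsilon,\ D^P\le\Lambda\varepsilon)\to0.$$

**Proof:** Let $x=(\zeta,v)$ be uniform on $\{\pm1\}\times[0,1]$. Put $I_1=[0,\frac12)$, $I_2=[\frac12,1]$, $y=\zeta1_{I_1}(v)$ and $P(x)=\zeta1_{I_2}(v)-3$. Fix $\vartheta\in(\Lambda,2)$ and let $b=\lceil\vartheta\sqrt m/4\rceil$.

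Divide each $I_j$ into $m^3$ equal cells. Let $\mathcal H_m$ consist of the functions $f=-\zeta g(v)$, where $0\le g\le1$ is constant on cells and its cell values sum to at most $b$ in each $I_j$. Then $f-P\ge1$, so $\mu^P(f)=3$ under either definition. The two losses are

$$1_{I_j}+\big(g^2+2g1_{I_j}\big),\qquad j=1,2.$$

The bracket has mean at most $3b/m^3$. With probability tending to one, the sample points lie in different cells and each $I_j$ contains at least $b$ of them. The sum of the bracket over the sample then ranges over $[0,4b]$. Hence, with $W=\#\{i:v_i\in I_1\}-m/2$,

$$mD=\max(W+4b,-W)+o(1),\qquad mD^P=\max(-W+4b,W)+o(1).$$

The first two limits follow, with $p_0=\mathbb P(-2\le\mathsf N\le2-2\vartheta)$. The third follows from $m\max(D,D^P)\ge4b-o(1)$. □

### 3.2 Sufficiency of the factor 2

The following is the main result.

**Theorem 2.** Suppose $\Lambda=2$, or $\Lambda>1$ in the symmetric case. Let

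$$p=\min_j\mathbb P(\|S\|_{T_j}\le s)>0,\qquad Q=\prod_{j=1}^k\mathbb P(\|S\|_{T_j}\le s).$$

If $s\ge C_\Lambda\big(p^{-1}\log(e/Q)\big)^{C_0}$, then

$$\mathbb P\big(\|S\|_{T_j}\le\Lambda s\text{ for all }j\big)\ \ge\ \prod_{j=1}^k\mathbb P\big(\|S\|_{T_j}\le s\big).\tag{2}$$

Here $C_0$ is absolute and $C_\Lambda$ depends only on $\Lambda$.

Neither $k$ nor the sizes of the classes appear in the hypothesis. For fixed $p$, the product $Q$ may be exponentially small in a power of $s$. By Theorem 1, the factor 2 cannot be reduced.

Theorem 2 is deduced from a bound that identifies the worst case.

**Theorem 3.** Let $q\ge2$, $k\le q$ and $s\ge q^{C_0}$. Suppose $\mathbb P(\|S\|_{T_j}\le s)\ge p_j\ge1/q$ for all $j$. If $2\le\Lambda\le q$, or $1+1/q\le\Lambda\le q$ in the symmetric case, then

$$\mathbb P(\|S\|_T\le\Lambda s)\ \ge\ \Big(1-\frac1q\Big)\prod_{j=1}^kh_\Lambda(p_j).\tag{3}$$

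The product in (3) is the exact value for $k$ independent centered normal variables. Theorems 2 and 3 are proved in Section 5.

## 4. Sample error estimate of the equilibrium problem

**Corollary 1.** Suppose $|f(x)-y|\le M$ and $|f(x)-P(x)-\mu^P(f)|\le M_P$ for all $f\in\mathcal H$. Suppose $\mathbb P(D\le\varepsilon)\ge1-\delta$ and $\mathbb P(D^P\le\varepsilon_P)\ge1-\delta_P$, with $\delta,\delta_P\in(0,1)$, and

$$m\min\big(\varepsilon/M^2,\ \varepsilon_P/M_P^2\big)\ge C\big((1-\delta)(1-\delta_P)\big)^{-C}.$$

Then with probability at least $(1-\delta)(1-\delta_P)$, every minimizer $f_z$ of $\mathcal E_z+\mathcal E_z^P$ over $\mathcal H$ satisfies

$$\mathcal E(f_z)+\mathcal E^P(f_z)-\inf_{\mathcal H}(\mathcal E+\mathcal E^P)\le4(\varepsilon+\varepsilon_P).$$

**Proof:** The left side is at most $2(D+D^P)$. Apply Theorem 2 through (1). □

Lemma 5 of [1] states the constant 2 in place of 4. Theorem 1 refutes the product rule used in its proof. We do not decide whether its conclusion can be reached in another way.

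## 5. The proof of main results

By exhausting each $T_j$ with finite subsets, we may assume that $T$ is finite. We use the Berry–Esseen, Bernstein and Sudakov inequalities, Gaussian concentration, and three further known facts.

**(A)** Let $G$ be a centered Gaussian vector, $B,B'$ closed symmetric convex sets, $x$ a vector and $\lambda\ge1$. By [12], [4] and [5] respectively,

$$\mathbb P(G\in B+x)\le\mathbb P(G\in B),$$
$$\mathbb P(G\in B\cap B')\ge\mathbb P(G\in B)\,\mathbb P(G\in B'),$$
$$\mathbb P(G\in\lambda B)\ge h_\lambda\big(\mathbb P(G\in B)\big).$$

**(B)** Let $\sigma^2=\max_{t\in U}\operatorname{Var}S_t$ and $\mu=\mathbb E\|S\|_U$. For every fixed vector $x$,

$$\mathbb E\max_{t\in U}\sum_i\xi_{i,t}^2\le\sigma^2+C\mu,\qquad \operatorname{Var}\|x+S\|_U\le2\sigma^2+C\mu.$$

The first bound follows from symmetrization and contraction, and the second then follows from the Efron–Stein inequality [13, Chapter 11].

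**(C)** If a probability density $e^{-V}$ on $\mathbb R^d$ has $\nabla^2V\succeq\frac12I$, then $\|f-\mathbb Ef\|_{L^w}\le C\sqrt w\,\|\nabla f\|_{L^w}$ for $w\ge2$. This is the moment inequality of [14] combined with the Bakry–Émery criterion.

Firstly, we need a Gaussian comparison with relative error. It uses Lindeberg's method for a soft maximum, as in [15], with randomized replacement, as in [16].

**Lemma 1.** Let $s$ exceed an absolute constant and let $\log N\le s^{1/10}$. Let $W$ be a sum of independent centered vectors $Y_i\in[-2,2]^N$ with $\max_j\operatorname{Var}W_j\le s^{2.1}$. Let $G$ be centered Gaussian with the same covariance. For a box $B=\prod_j[a_j,b_j]$, let $B^+$ be its enlargement by $s^{7/8}$ on every side. Then

$$\mathbb P(W\in B)\le(1+s^{-1/10})\,\mathbb P(G\in B^+)+e^{-s^{1/10}},$$

and the same holds with $W$ and $G$ exchanged.

**Proof:** Put $\beta=s^{-3/4}$ and $r=s^{7/8}/2$. Let $(\pi_l(x))_{|l|\le N}$ be the probability vector whose entries at $l=0$, $l=j$ and $l=-j$ are proportional to

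$$1,\qquad e^{\beta(x_j-b_j-r)},\qquad e^{\beta(a_j-x_j-r)}.$$

We have $\pi_0\ge(1+2Ne^{-\beta r})^{-1}$ on $B$, and $\pi_0\le e^{-\beta r}$ outside $B^+$. It therefore suffices to prove

$$|\log\mathbb E\pi_0(W)-\log\mathbb E\pi_0(G)|\le C\beta^3s^{2.1}=Cs^{-0.15}.\tag{4}$$

For $y\in\mathbb R^N$, put $y_0=0$, $y_{-j}=-y_j$ and $\bar y=\sum_l\pi_l(x)y_l$. Then $\pi_0(x+uy)=\pi_0(x)/M(u)$, where

$$M(u)=\sum_l\pi_l(x)e^{\beta uy_l}\ge e^{\beta u\bar y}.$$

Differentiating $1/M$ and using Hölder's inequality gives, for $0\le u\le1$,

$$|\partial_u^3\pi_0(x+uy)|\le13\beta^3\pi_0(x)\sum_l\pi_l(x)|y_l|^3e^{|y_l|+2|\bar y|}.$$

Let the $G_i$ be independent centered Gaussian vectors with the covariances of the $Y_i$, and let $v_{il}=\mathbb EY_{i,l}^2$. For $y=Y_i$ or $y=G_i$, the variables $y_l$ and $\bar y$ are bounded by 2 or are Gaussian with variance at most 4. So Taylor's formula gives

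$$|\mathbb E\pi_0(x+G_i)-\mathbb E\pi_0(x+Y_i)|\le C\beta^3\sum_l(\pi_0\pi_l)(x)\,v_{il}.\tag{5}$$

For the same two choices of $y$, Jensen's inequality gives

$$\frac{\mathbb E(\pi_0\pi_l)(x+y)}{(\pi_0\pi_l)(x)}=\mathbb E\big[e^{\beta y_l}M(1)^{-2}\big]\ge(\mathbb EM(1))^{-2}\ge e^{-4}.\tag{6}$$

Obtain $W^\theta$ from $W$ by replacing each $Y_i$ by $G_i$, independently with probability $\theta$. Let $\varphi(\theta)=\mathbb E\pi_0(W^\theta)$. Then $\varphi'(\theta)$ is the sum over $i$ of the differences in (5), averaged over $x$ equal to $W^\theta$ without its $i$-th term. By (5) and (6),

$$|\varphi'(\theta)|\le C\beta^3\,\mathbb E\sum_l(\pi_0\pi_l)(W^\theta)\sum_iv_{il}\le C\beta^3s^{2.1}\varphi(\theta).$$

This proves (4). □

The next lemma replaces Lipschitz terms inside a maximum by constants.

**Lemma 2.** Let $\phi_1,\dots,\phi_N$ be bounded smooth functions on $\mathbb R^d$ with $\|\nabla^2\phi_j\|_{\rm op}\le H$. Let $r_j:\mathbb R^d\to[0,R]$ be $L$-Lipschitz, where $H,R,L>0$. For every $w\ge2$ there are constants $c_j$ such that, under the standard Gaussian measure,

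$$\Big\|\max_j(\phi_j+r_j)-\max_j(\phi_j+c_j)\Big\|_{L^w}\le Cw\big((L^2R)^{1/3}+H\log 2N\big).$$

**Proof:** If $L>R$, take $c_j=0$. Otherwise rescale so that $H=1/4$, and put $\lambda_0=(L^4/R)^{1/3}$. At a cost of $\log N$ each, the two maxima may be replaced by logarithms of sums of exponentials. Let $F=\log\sum_je^{\phi_j+r_j}$.

Choose a finite set $\mathcal Z\subset\mathbb R^d$ whose distance function $\Delta(x)$ satisfies $\|L\Delta+\lambda_0\Delta^2/2\|_{L^w}\le1$. Put $b=1+\log|\mathcal Z|$. For $0\le\lambda\le\lambda_0$ and coefficients $c_{jz}(\lambda)$, define

$$u_j(x)=\frac1b\log\sum_{z\in\mathcal Z}e^{b(c_{jz}-\lambda|x-z|^2/2)},\qquad F_\lambda=\log\sum_je^{\phi_j+u_j}.$$

Start from $c_{jz}(\lambda_0)=r_j(z)$. At $\lambda_0$ we have

$$-L\Delta-\lambda_0\Delta^2/2\le u_j-r_j\le L^2/(2\lambda_0)+1,$$

so $\|F-F_{\lambda_0}\|_{L^w}\le L^2/(2\lambda_0)+2$. At $\lambda=0$ the $u_j$ are constants. It remains to decrease $\lambda$ to zero without moving $F_\lambda$ far.

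Given a standard Gaussian $x$, draw labels $(J,Z)$ with probabilities

$$\pi(j\mid x)=e^{\phi_j+u_j-F_\lambda},\qquad \pi(z\mid j,x)=e^{b(c_{jz}-\lambda|x-z|^2/2-u_j)}.$$

The functions $\tilde u_j=u_j+\lambda|x|^2/2$ are convex. Hence $\tilde F=\log\sum_je^{\phi_j+\tilde u_j}$ has Hessian at least $-I/4$. Moreover,

$$\log\pi(j,z\mid x)=\phi_j-\tilde F-(b-1)\tilde u_j+b\lambda\langle x,z\rangle+\text{const}.\tag{7}$$

The Hessian of (7) is at most $I/2$. Therefore (C) applies to the law of $x$ given $(J,Z)=(j,z)$.

Let the coefficients solve, backwards from $\lambda_0$,

$$c_{jz}'(\lambda)=\tfrac12\,\mathbb E\big[|x-z|^2\mid J=j,\ Z=z\big].$$

The right side is continuous in $(\lambda,c)$. It is bounded, because (7) is Lipschitz in $x$ uniformly in $(\lambda,c)$. So a solution exists on $[0,\lambda_0]$, and it satisfies $c_{jz}\le R$. Along this solution,

$$\partial_\lambda F_\lambda(x)=\mathbb E\big[c_{JZ}'-\tfrac12|x-Z|^2\mid x\big].$$

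Jensen's inequality, followed by (C) for each label, gives

$$\|\partial_\lambda F_\lambda\|_{L^w}\le C\sqrt w\,\big\||x-Z|\big\|_{L^w}.\tag{8}$$

Since $c_{JZ}\le R$ and $\phi_J\le F$, the definition of the label probabilities gives

$$\tfrac\lambda2|x-Z|^2\le R+|F-F_\lambda|-\log\pi(J\mid x)-\tfrac1b\log\pi(Z\mid J,x).$$

We have $\mathbb P(-\log\pi(J\mid x)>\log N+a)\le e^{-a}$, so this term has $L^w$ norm at most $\log N+w$. In the same way, the last term has norm at most $1+w$.

Let $E=\sup_\lambda\|F-F_\lambda\|_{L^w}$, which is finite. Integrating (8) yields

$$E\le\frac{L^2}{2\lambda_0}+2+C\sqrt{w\lambda_0\,(R+E+\log N+3w)}.$$

Finally, $L^2/\lambda_0=\sqrt{\lambda_0R}=(L^2R)^{1/3}\ge\lambda_0$. Solving for $E$ proves the lemma. □

The factor 2 enters through the following lemma.

**Lemma 3.** Let $F(x)=\max_v\max(x_v+c_v^+,\,-x_v+c_v^-)$, with all $c_v^\pm\ge0$. Let $G$ be centered Gaussian with $\mathbb P(F(G)\le u)\ge p>0$. Suppose that $\Lambda\ge2$, or that $c^+=c^-$ and $\Lambda\ge1+p$. Let $B$ be the box $\{F\le u\}$, translated to be centered at the origin. Then for $0\le\theta\le1$,

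$$F\le(1-\theta p/3)\Lambda u\quad\text{on }(1-\theta)\Lambda B.$$

**Proof:** Fix $v$. Let $b$ be the half-length of the $v$-th side of $\{F\le u\}$, and let $e$ be the distance of its midpoint from 0. Then $\min(c_v^+,c_v^-)=u-e-b\ge0$, and $c:=\max(c_v^+,c_v^-)=u+e-b$. In both cases,

$$\Lambda b+c=u+e+(\Lambda-1)b\le\Lambda u.$$

We claim that $c\le(1-p/3)\Lambda u$. If $e\le b$, this follows from $c\le u$. If $e>b$, we are in the case $\Lambda\ge2$. Every centered normal density is at most $1/(4|y|)$ at $y$, so

$$4p(e-b)\le2b\le u-(e-b).$$

Hence $c\le u+u/(1+4p)\le(2-4p/5)u$, and the claim follows. Now use $(1-\theta)\Lambda b+c=(1-\theta)(\Lambda b+c)+\theta c$. □

**Proof of Theorem 3.** Replacing $q$ by a fixed power, we may assume that it exceeds any given absolute constant. Write $a\lesssim b$ for $a\le q^Cb$. Let $K$ be an even integer in $[q^{C_1},2q^{C_1}]$, where $C_1$ is a sufficiently large absolute constant. The exponents hidden in $\lesssim$ will not depend on $C_1$. Put

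$$\eta=q^{-5},\qquad \tau=K^{-5},\qquad n=K^{21},$$

and choose $C_0$ so that $s\ge K^{300}$.

*Step 1: nets.* Let $\sigma_t^2=\operatorname{Var}S_t$. The Berry–Esseen inequality gives $1/q\le(s+C)/\sigma_t$, so $\sigma_t\lesssim s$. Fact (B) and Chebyshev's inequality then give $\mathbb E\|S\|_{T_j}\lesssim s$. Hence $\mathbb E\|S\|_T\lesssim s$.

Let $G$ be centered Gaussian with the covariance of $S$. If $U\subset T_j$ and $|U|\le e^n+1$, Lemma 1 gives $\mathbb P(\|G\|_U\le2s)\ge1/(3q)$. Gaussian concentration gives $\mathbb E\|G\|_U\lesssim s$. By Sudakov's inequality, there are sets $V_j\subset T_j$ with $|V_j|\le e^n$ and maps $t\mapsto\hat t$ from $T_j$ onto $V_j$, fixing $V_j$, such that

$$\operatorname{Var}(S_t-S_{\hat t})\lesssim s^2/n.$$

Put $V=\bigcup_jV_j$. Then $\mathbb E\|G\|_V\lesssim s$.

*Step 2: a smooth version of $S$.* Let $\omega=(\xi_i^\alpha)_{i\le m,\alpha\le K}$ be an array of independent copies of the $\xi_i$. In the symmetric case, take only the first $K/2$ columns independent and put $\xi_i^{\alpha+K/2}=-\xi_i^\alpha$.

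Let $g_i,g_i'$ be independent standard Gaussian vectors in $\mathbb R^K$. Let $\alpha_i$ be the position of the largest coordinate of $\sqrt{1-\tau^2}\,g_i+\tau g_i'$. We realize $S$ as $\sum_i\xi_i^{\alpha_i}$ and define

$$S'=\mathbb E[S\mid\omega,g],\qquad \bar S=\mathbb E[S\mid\omega],$$
$$A=\sum_\alpha\max_t\sum_i(\xi^\alpha_{i,t})^2,\qquad A'=\sum_\alpha\max_t\sum_i(\xi^\alpha_{i,t}-\xi^\alpha_{i,\hat t})^2.$$

By (B), $\mathbb EA\lesssim Ks^2$ and $\mathbb EA'\lesssim Ks^2/n$. Each summand of $S'$ is a Gaussian smoothing, at scale $\tau$, of a bounded function of one $g_i$. Differentiating the Gaussian kernel gives

$$\|\nabla_g^2S'_t\|_{\rm op}\le2\tau^{-2},\qquad |\nabla_g(S'_t-S'_{\hat t})|\le\sqrt{A'}/\tau.\tag{9}$$

Let $\alpha_i'$ be a copy of $\alpha_i$ that is conditionally independent given $g_i$. The order of two given coordinates differs between the two copies with probability $\arccos(1-\tau^2)/\pi\le\tau$. So $\mathbb P(\alpha_i'\ne\alpha_i)\le K^2\tau$. By permutation symmetry, $\alpha_i'$ is obtained from $\alpha_i$ by resampling it uniformly with some probability $\chi\le2K^{-3}$.

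Consequently, given $(\omega,\alpha)$, the variable $S_t-S_t'$ is a sum of independent terms bounded by 2. Its mean is $\chi(S_t-\bar S_t)$ and its variance is at most $4\chi A$. Choose $t$ to attain $\|S\|_U$, and let $\Delta_U$ be the centered part of this sum. Then for every $U\subset T$,

$$\|S\|_U-\|S'\|_U\le\chi\big(\|S\|_U+\|\bar S\|_U\big)+|\Delta_U|.\tag{10}$$

*Step 3: good arrays.* Call $\omega$ good if

- (i) $A\le K^2s^2$, $A'\le K^2s^2/n$ and $\|\bar S\|_T\le Ks$;
- (ii) $\|\bar S\|_V\le\eta s$;
- (iii) $\mathbb P(\|S'\|_{T_j}\le s+\eta s\mid\omega)\ge p_j-\eta$ for all $j$.

By Markov's inequality, (i) fails with probability $\lesssim1/K$. In the symmetric case $\bar S=0$. Otherwise $\bar S$ has the covariance of $G/\sqrt K$, so Step 1 and Lemma 1 show that (ii) fails with probability $\lesssim K^{-1/2}$.

For (iii), Jensen's inequality gives $\mathbb E\|S'\|_{T_j}\le\mathbb E\|S\|_{T_j}$. Together with (10), this yields

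$$\mathbb E\big(\|S'\|_{T_j}-\|S\|_{T_j}\big)_+\le\mathbb E\big(\|S\|_{T_j}-\|S'\|_{T_j}\big)_+\lesssim s/K.$$

Taking the conditional expectation given $\omega$ multiplies the variance of a function of one $\xi_i^{\alpha_i}$ by at most $2/K$. By tensorization of maximal correlation [17], the same holds for functions of all the summands. Thus

$$\operatorname{Var}\,\mathbb P(\|S\|_{T_j}\le s\mid\omega)\le2/K.$$

The inequalities of Markov and Chebyshev show that (iii) fails with probability $\lesssim1/K$. For large $C_1$, the array is therefore good with probability at least $1-q^{-2}$. From now on, we condition on a good $\omega$.

*Step 4: reduction to boxes.* Write

$$\|S'\|_{T_j}=\max_{v\in V_j,\,\pm}\big(\pm S_v'+r_v^\pm\big),\qquad r_v^\pm=\max_{t:\hat t=v}\pm(S_t'-S_v').$$

By (9) and (i), each $r_v^\pm$ is $L$-Lipschitz in $g$, with $L=K^6s/\sqrt n$. Outside an event of probability $e^{-n}$, all of them lie within $3L\sqrt n$ of their means. Clip them to these intervals, and absorb the lower endpoints into the functions $\pm S_v'$.

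Apply Lemma 2 with $R=6L\sqrt n$, $H=2K^{10}$ and $w=q^3$. Here $(L^2R)^{1/3}\le2s/K$ and $H\log 2N\le s/K$, so the $L^w$ error is at most $\eta s/e$. By Markov's inequality, we obtain a function

$$F_j(x)=\max_{v\in V_j}\max(x_v+c_v^+,\,-x_v+c_v^-)$$

such that $|\|S'\|_{T_j}-F_j(S')|\le\eta s$, except with probability $2e^{-q^3}$.

Replace $F_j$ by $\max(F_j,\|\cdot\|_{V_j})$. This does not increase the error, and it makes $c_v^\pm\ge0$. In the symmetric case, exchanging the two halves of every $g_i$ changes the sign of $S'$. There we also replace $F_j(x)$ by $\max(F_j(x),F_j(-x))$. This makes $c^+=c^-$ and at most doubles the exceptional probability.

Put $W=S'-\bar S$. By (ii),

$$\mathbb P\big(|\|S'\|_{T_j}-F_j(W)|>2\eta s\big)\le4e^{-q^3}.\tag{11}$$

*Step 5: Gaussian correlation.* The vector $W$ is a sum of independent centered vectors with entries bounded by 2. Its variances are at most $A\le s^{2.1}$, so Lemma 1 applies on $V$. Let $\Gamma$ be the corresponding Gaussian vector, and put $u=s+4\eta s$. By (iii), (11) and Lemma 1,

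$$\mathbb P(F_j(\Gamma)\le u)\ge p_j-2\eta\ge\frac1{2q}.$$

Apply Lemma 3 with $p=1/(2q)$ and $\theta=q^{-3}$. Put $\lambda=(1-\theta)\Lambda\ge1$. We obtain centered boxes $B_j$ such that

$$F_j\le(1-q^{-4}/6)\Lambda u\le\Lambda s-6\eta s\quad\text{on }\lambda B_j.$$

The first and third inequalities in (A), with the concavity of $h_\lambda$ and of $\Psi$, give

$$\mathbb P(\Gamma\in\lambda B_j)\ge h_\lambda(p_j-2\eta)\ge(1-2q\eta)(1-\theta)\,h_\Lambda(p_j).$$

Let $\Pi=\prod_jh_\Lambda(p_j)\ge q^{-q}$. Royen's inequality yields

$$\mathbb P\big(F_j(\Gamma)\le\Lambda s-6\eta s\text{ for all }j\big)\ge(1-2q^{-2})\Pi.$$

We now return to $S'$ by Lemma 1 and (11). The additive errors are much smaller than $q^{-2}\Pi$, so

$$\mathbb P\big(\|S'\|_T\le\Lambda s-3\eta s\big)\ge(1-3q^{-2})\Pi.$$

Since $4\chi A\le8s^2/K$, Bernstein's inequality gives $\mathbb P(|\Delta_T|>\eta s)\le2e^{-\eta^2K/20}\le e^{-q^3}$. If $\|S'\|_T\le\Lambda s-3\eta s$ and $|\Delta_T|\le\eta s$, then (10) and (i) give

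$$(1-\chi)\|S\|_T\le\Lambda s-\eta s\le(1-\chi)\Lambda s.$$

Thus $\|S\|_T\le\Lambda s$ has conditional probability at least $(1-4q^{-2})\Pi$. Averaging over good $\omega$ proves (3). □

For confidences very close to one, the factor $1-1/q$ is too costly. This range is handled by a stopping argument in the manner of Hoffmann-Jørgensen.

**Lemma 4.** For $1<\Lambda\le2$ there are $\theta>0$ and $s_0$, depending only on $\Lambda$, with the following property. If $s\ge s_0$ and $\mathbb P(\|S\|_T>s)\le\theta$, then

$$\mathbb P(\|S\|_T>\Lambda s)\le\tfrac12\,\mathbb P(\|S\|_T>s).$$

**Proof:** Put $a=(\Lambda-1)s/4$, and take $\sigma,\mu$ as in (B) with $U=T$. The Berry–Esseen inequality gives $\theta\ge1-\Psi(s/\sigma)-C/\sigma$. So $\sigma/s$ is as small as we wish when $\theta$ is small and $s_0$ is large. By (B) and Chebyshev's inequality, we can then arrange

$$\mu\le s+a,\qquad 2\sigma^2+C\mu\le a^2/3,\qquad a\ge2.$$

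The martingale $M_i=\mathbb E[\|S\|_T\mid\xi_1,\dots,\xi_i]$ has increments bounded by 2. Let $\iota$ be the first $i$ with $M_i\ge s+2a$. On $\{\iota<\infty\}$ we have $s+2a\le M_\iota\le s+3a$.

Apply (B) to the summands after $\iota$. The conditional variance of $\|S\|_T$ is at most $a^2/3$. Hence $s<\|S\|_T\le\Lambda s$ with conditional probability at least $2/3$. Since $\|S\|_T>\Lambda s$ implies $\iota<\infty$,

$$\mathbb P(\|S\|_T>\Lambda s)\le\tfrac13\mathbb P(\iota<\infty)\le\tfrac12\mathbb P(\|S\|_T>s).\qquad\square$$

**Proof of Theorem 2.** We may assume $\Lambda\le2$. Since $h_\Lambda'(1)=0$, we can take $\theta\le1/4$ in Lemma 4 so small that

$$h_\Lambda(1-d)\ge1-d/4\quad\text{for }0\le d\le2\theta.$$

Let $\delta_j=\mathbb P(\|S\|_{T_j}>s)$ and $d_*=\sum_j\delta_j\le\log(1/Q)$.

If $d_*<\theta$, the union bound and Lemma 4 give

$$\mathbb P(\|S\|_T\le\Lambda s)\ge1-d_*/2\ge e^{-d_*}\ge Q.$$

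Suppose $d_*\ge\theta$. Let each $j$ with $\delta_j\ge\theta$ form its own group. Pack the other indices into groups whose sums of $\delta_j$ lie in $[\theta,2\theta)$, with at most one remaining group of smaller sum. There are at most $d_*/\theta+1$ groups, and at least one has sum at least $\theta$.

Merge the classes within each group. If a group has sum $d$, the merged class has confidence at least $1-d$. Let $Q'$ be the product of $1-\delta_j$ over that group. For a packed or remaining group, $Q'\le e^{-d}\le1-d/2$, so

$$h_\Lambda(1-d)\ge(1+d/4)\,Q'.$$

For a single index with $d\ge\theta$, concavity gives

$$\frac{h_\Lambda(1-d)}{Q'}\ge\frac{h_\Lambda(1-\theta)}{1-\theta}\ge1+\theta/4.$$

Apply Theorem 3 to the merged classes. Take $q$ equal to $p^{-1}\log(e/Q)$ times a large constant depending on $\Lambda$. We obtain

$$\mathbb P(\|S\|_T\le\Lambda s)\ge(1-1/q)(1+\theta/4)\,Q\ge Q.\qquad\square$$

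## 6. Evaluation on examples

Three examples test the remaining features of the theorems. In each, the $\epsilon$'s are independent random signs.

### 6.1 The value of the joint confidence

Let each $T_j$ be a single index, with $S_j=b_j\sum_i\epsilon_{ij}$ and $0<b_j\le1$. Take $s=a\sqrt m$. As $m\to\infty$, the individual confidences tend to $p_j=\Psi(a/b_j)$. The joint confidence at level $\Lambda s$ tends to $\prod_jh_\Lambda(p_j)$. Hence the product in (3) is optimal for all $p_1,\dots,p_k\in(0,1)$.

### 6.2 Dilation in the symmetric case

For an integer $s$, consider the seminorms $\sum_{i\le s}|\epsilon_{2i-1}+\epsilon_{2i}|$ and $\sum_{i\le s}|\epsilon_{2i-1}-\epsilon_{2i}|$. They fit the general setting, and their sum is $2s$. The first has the law of $2\operatorname{Bin}(s,\frac12)$. Each is at most $s$ with probability at least $1/2$.

The probability that both are at most $\Lambda s$ tends to zero if $\Lambda-1=o(s^{-1/2})$. So some dilation is necessary even for Rademacher sums. Theorem 3 allows $\Lambda-1$ to be a negative power of $s$, which is the correct form.

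### 6.3 The size of the product

Let $S=\mathsf H\epsilon$, where $\mathsf H$ is an $m\times m$ Hadamard matrix, and let each coordinate be one class. Since $\sum_jS_j^2=m^2$, we always have $\|S\|_T\ge\sqrt m$.

Fix $\Lambda$ and take $s=\sqrt m/(2\Lambda)$. The joint event in (2) is empty, while $p$ stays bounded away from zero and $\log(1/Q)=O(s^2)$. So $s$ must grow at least like a power of $\log(1/Q)$, as it does in Theorem 2.

## 7. Conclusion

In this paper, the multiplication of confidences in the equilibrium problem of [1] was examined for arbitrary hypothesis spaces. The product rule is false as it stands. It holds after the tolerances are doubled, and no smaller factor works. For symmetric processes, any factor above one works. The number and the complexity of the classes play no role.

The exponent $C_0$ given by the proof is large, and we have not tried to optimize it. Its best value, and whether Theorem 2 needs any dependence on $p$ beyond that through $\log(1/Q)$, remain open.
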